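# Kernel regression with arbitrarily dependent functional covariates: Time-averaged limit laws and sharp coverage bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what remains of the central limit theorem for kernel regression when nothing is assumed about the dependence of the covariates. Covariates lie in a semi-metric space and responses in a Hilbert space. The errors are martingale differences, with a conditional covariance that is nearly constant locally and a bounded conditional moment of order above two. We study the normalized stochastic error at a fixed point, or on the cells of a partition, averaged over the dates at which the estimator serves as a forecast. The bandwidth is held fixed over the forecasting period, and the mean local sample size tends to infinity. The possible limits are exactly the square integrable laws for which
$$u\,\mathrm{Law}(Z)\le \mathrm{Law}\big(\sqrt u\,Z+\sqrt{1-u}\,\zeta\big),\qquad 0<u<1,$$
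where $\zeta$ is an independent copy of the classical Gaussian limit. All of them occur along subsequences for a single stationary ergodic process. Consequently, an open region of nominal error $1-\Phi(c)$, $c\ge1$, has asymptotic time-averaged error at most $c\,e^{(1-c^2)/2}$, and this is sharp in every dimension. For two-sided 95% intervals with an allowance for bias, the exact universal critical value is $3.035\ldots$. A reweighted estimator has the sharp bound $e^{-c^2/2}$.

*AMS subject classifications:* primary 62G08; secondary 62G15, 60G40, 60E15.

*Keywords:* Confidence regions; Ergodic processes; Functional dependent data; Gaussian isoperimetry; Martingale difference; Optional stopping.

## 1. Introduction

The asymptotic normality of kernel regression with a functional covariate was obtained by Masry [16] for mixing data and by Ferraty et al. [9] for independent data. See [20] for a recent treatment in product metric spaces. Laib and Louani [15] used martingale methods to pass to ergodic data, with the aim of producing confidence intervals for which no dependence condition has to be checked.

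To describe the problem, let $Y_i=r(X_i)+\varepsilon_i$, where $X_i$ belongs to a semi-metric space $(\mathcal E,d)$ and the $\varepsilon_i$ are martingale differences. The Nadaraya–Watson estimator is
$$\hat r_n(x)=\frac{\sum_{i\le n}K(d(x,X_i)/h)\,Y_i}{\sum_{i\le n}K(d(x,X_i)/h)}.\tag{1.1}$$
The theorem of [15] still restricts the dependence. Its condition (A2) requires the probability of a small ball, given the past, to be of the same order as the unconditional probability. This excludes, for instance, the non-mixing autoregression of Andrews [1], whose conditional laws have two atoms. Some restriction is needed for normality. By the law of the iterated logarithm, a design that leaves the neighborhood of $x$ as soon as the normalized error is large defeats any fixed critical value. For other limitations of forecasting under ergodicity, see [12].

We ask what the usual confidence regions deliver with *no* condition on the dependence of $(X_i)$. A forecaster uses $\hat r_n(x)$ at the dates when $X_{n+1}$ falls near $x$, so we average the law of the normalized error over those dates. Under the hypotheses of Section 2.1, the question then has a complete answer.

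* The Gaussian limit is replaced by an explicit convex set of laws (Theorem 1).
* These laws obey a sharp tail inequality that does not depend on the dimension of the response or on the shape of the region (Theorem 2).
* Stationarity and ergodicity rule out none of them (Theorem 3).

In particular, the usual 95% interval can be wrong on about 47% of the forecast dates, and asymptotically on no more, bias apart. Replacing $1.96$ by $3.04$ restores the level for every design.

Existing methods for arbitrary predictable designs are of a different kind. Self-normalized inequalities and confidence sequences [7,14] give stronger guarantees, but carry logarithmic or iterated logarithmic factors. Adaptive weighting [13] restores normality using known assignment probabilities. Long-run coverage is also the criterion of adaptive conformal inference [10], but that method has to observe its past failures, which is impossible when the target is $r$.

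Our arguments have several antecedents. The extremal laws are those of a random walk conditioned to stay above a square-root boundary; see Breiman [4] and Greenwood and Perkins [11]. Homogeneous functions of a martingale and its variance were used for sharp moment inequalities by Davis [6]. The description of stopped Markov processes by inequalities between measures goes back to Rost [19]. Theorem 2 rests on Borell's inequality [3], and it is related to the eigenfunction comparison of Chiti [5] and its Gaussian version [2]. To our knowledge, the characterization of the limit laws and the resulting coverage bounds are new.

## 2. Main results

### 2.1. Notations and hypotheses

The responses take values in a real separable Hilbert space $H\neq\{0\}$. Let $\mathcal G_i$ be generated by $(X_1,Y_1),\dots,(X_i,Y_i),X_{i+1}$. We observe $N$ dates and let $N\to\infty$. The law of the data may depend on $N$, so our upper bounds are uniform over designs.

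For each $N$, fix a finite or countable family of measurable weights $w_j:\mathcal E\to[0,1]$. Fix $q\in\{1,2\}$ and set
$$\Delta_{ij}=w_j(X_i),\qquad V_{nj}=\sum_{i\le n}\Delta_{ij}^2,\qquad a_{ij}=\big(V_{ij}^q-V_{i-1,j}^q\big)^{1/2},$$
$$\hat r_{nj}=\frac{\sum_{i\le n}a_{ij}Y_i}{\sum_{i\le n}a_{ij}},\qquad \bar r_{nj}=\frac{\sum_{i\le n}a_{ij}\,r(X_i)}{\sum_{i\le n}a_{ij}}.$$
For $q=1$ we have $a_{ij}=\Delta_{ij}$, which gives the usual estimator. The choice $q=2$ favors recent observations. Given constants $\sigma_j>0$, which may depend on $N$, put $\xi_{ij}=\varepsilon_i/\sigma_j$. The normalized stochastic error is
$$Z_{nj}=\frac{\sum_{i\le n}a_{ij}}{\sigma_j(\sum_{i\le n}a_{ij}^2)^{1/2}}\,(\hat r_{nj}-\bar r_{nj})=V_{nj}^{-q/2}\sum_{i\le n}a_{ij}\xi_{ij},\tag{2.1}$$
with $Z_{nj}=0$ when $V_{nj}=0$. Write $v_N=\sum_j\mathbb EV_{Nj}$ and $m_N=\sum_j\mathbb P(V_{Nj}>0)$. Our objects are the measures
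$$\hat\nu_N(A)=\frac1{v_N}\sum_j\sum_{n=0}^{N-1}\Delta_{n+1,j}^2\,\mathbf 1\{Z_{nj}\in A\},\qquad \nu_N(A)=\mathbb E\,\hat\nu_N(A).\tag{2.2}$$

Fix $p\in(2,3]$, $C_0<\infty$, a sequence $\eta_N\to0$ and an injective trace class covariance operator $\Gamma$. We use the following hypotheses.

**(H1)** On $\{\Delta_{ij}>0\}$, we have $\mathbb E(\xi_{ij}\mid\mathcal G_{i-1})=0$ and $\mathbb E(\|\xi_{ij}\|^p\mid\mathcal G_{i-1})\le C_0$.

**(H2)** On $\{\Delta_{ij}>0\}$, the covariance of $\xi_{ij}$ given $\mathcal G_{i-1}$ is within $\eta_N$ of $\Gamma$ in trace norm.

**(H3)** $0<v_N<\infty$ and $m_N/v_N\to0$.

**(H4)** The $w_j$ are the indicators of the cells of a partition, and $N^{-1}\max_jV_{Nj}\to0$ in probability.

*Discussion of hypotheses.* Conditions (H1) and (H2) correspond to (A3) and (A4)(ii) of [15], except that our moment bound is conditional on the whole past. Condition (H3) says that the mean local sample size tends to infinity. Condition (H4) is used only for statements about realized frequencies. There is no counterpart of (A2).

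**Example 1.** Take the single weight $w(y)=K(d(x,y)/h_N)$, where $0\le K\le1$ and $K$ vanishes outside $[0,1]$. For $q=1$ this gives (1.1). If the $X_i$ have a common law, (H3) holds as soon as $N\,\mathbb EK^2(d(x,X_1)/h_N)\to\infty$. For the uniform kernel we then have
$$\nu_N(A)=\frac1N\sum_{n<N}\mathbb P\big(Z_n\in A\mid d(x,X_{n+1})\le h_N\big).$$

**Example 2.** Let the $w_j$ be the indicators of a partition $(C_j)$, and forecast $r(X_{n+1})$ by the estimate attached to the cell of $X_{n+1}$. Then $v_N=N$, and $\hat\nu_N$ is the empirical law of the $N$ successive normalized errors. If the $X_i$ have a common law $\mu$, then (H3) follows from $\sum_j\min(1,N\mu(C_j))=o(N)$.

Suppose moreover that $(X_i)$ is a fixed stationary ergodic sequence, that $\mathcal E$ is separable, that $\mu(B(y,s))\to0$ as $s\to0$ for each $y$, and that the largest cell diameter tends to zero. Then (H4) holds. Indeed, given $\delta>0$, choose finitely many balls $B(y_l,s_l)$ whose union has mass above $1-\delta$ and such that $\mu(B(y_l,2s_l))<\delta$. A small cell either avoids this union or lies in some $B(y_l,2s_l)$, and the ergodic theorem applies to these finitely many sets.

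**Example 3.** Let $\tau\le N$ be a stopping time for the errors, and take $X_i=\mathbf 1\{i\le\tau\}$, $w(y)=y$ and $q=1$. Then
$$\nu_N(A)=\frac1{\mathbb E\tau}\,\mathbb E\sum_{n<\tau}\mathbf 1\Big\{\frac{\xi_1+\dots+\xi_n}{\sqrt n}\in A\Big\},$$
and (H3) holds if $\mathbb E\tau\to\infty$. Our results therefore also bound the effect of optional stopping.

### 2.2. Limit laws

Let $\gamma=\mathcal N(0,\Gamma)$. Define $\mathcal M_q$ as the set of probability measures $\nu$ on $H$ with finite second moment such that, for independent $Z\sim\nu$ and $\zeta\sim\gamma$,
$$u^{1/q}\,\nu(A)\le\mathbb P\big(\sqrt u\,Z+\sqrt{1-u}\,\zeta\in A\big)\quad\text{for all Borel }A\text{ and all }u\in(0,1).\tag{2.3}$$
Without the factor $u^{1/q}$, this relation would characterize $\gamma$. We write $d_{BL}$ for the bounded Lipschitz distance, which metrizes weak convergence.

**Theorem 1.** *Assume (H1)–(H3).*

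*(i) The sequence $(\nu_N)$ is tight, and all its limit points belong to $\mathcal M_q$.*

*(ii) If (H4) also holds, then $d_{BL}(\hat\nu_N,\mathcal M_q)\to0$ in probability.*

Let $\bar\Phi=1-\Phi$ be the standard normal tail, and set
$$\Psi_1(c)=c\,e^{(1-c^2)/2}\quad(c\ge c_1:=1),\qquad \Psi_2(c)=e^{-c^2/2}\quad(c\ge c_2:=0).$$

**Theorem 2.** *Let $\nu\in\mathcal M_q$ and $c\ge c_q$.*

*(i) Every Borel set with $\gamma(A)\le\bar\Phi(c)$ satisfies $\nu(A)\le\Psi_q(c)$.*

*(ii) If $H=\mathbb R$ and $\Gamma=1$, then $\nu(|z|\ge c)\le\Psi_q(c)$.*

*(iii) There is a law $\nu^*\in\mathcal M_q$ which, for every $c\ge c_q$, gives equality in (i) for a half-space and, in the real case, equality in (ii).*

The next result is the converse of Theorem 1(i).

**Theorem 3.** *Fix $q$ and $\Gamma$, and take $\sigma_j=1$. In each of the following two settings there is a stationary ergodic sequence $(X_i,Y_i)$, not depending on $N$, for which the set of limit points of $(\nu_N)$ is exactly $\mathcal M_q$. The covariates are real, $r=0$, and $\varepsilon_i\sim\gamma$ is independent of $\mathcal G_{i-1}$.*

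*(i) Example 2, with $X_i$ uniform on $[0,1]$ and suitable partitions into $M(N)$ equal intervals, where $M(N)\to\infty$ and $M(N)/N\to0$.*

*(ii) Example 1 at $x=0$, for any given kernel that is continuous at $0$ with $K(0)=1$, and suitable bandwidths $h_N\to0$ with $N\,\mathbb EK^2(|X_1|/h_N)\to\infty$.*

### 2.3. Confidence regions

In the following statement, $A$ is the set of normalized errors for which a confidence region fails.

**Corollary 1.** *Assume (H1)–(H3). Let $A\subset H$ be closed, with $\gamma(A)\le\bar\Phi(c)$ and $c\ge c_q$. Then $\limsup\nu_N(A)\le\Psi_q(c)$. Under (H4) we also have $\hat\nu_N(A)\le\Psi_q(c)+o_P(1)$. For the processes of Theorem 3 and a half-space $A$, the upper limit equals $\Psi_q(c)$.*

For real responses, no knowledge of the variance is needed. Let $b_j$ bound the oscillation of $r$ on $\{w_j>0\}$, and put
$$s_{nj}=\frac{\big(\sum_{i\le n}a_{ij}^2(Y_i-\hat r_{nj})^2\big)^{1/2}}{\sum_{i\le n}a_{ij}},\qquad I_{nj}=\big[\hat r_{nj}\pm(c\,s_{nj}+b_j)\big],$$
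with $I_{nj}=\mathbb R$ if $V_{nj}=0$. The frequency of failures is
$$F_N=\frac1{v_N}\sum_j\sum_{n<N}\Delta_{n+1,j}^2\,\mathbf 1\{r(X_{n+1})\notin I_{nj}\}.$$

**Corollary 2.** *Assume (H1)–(H3) with $H=\mathbb R$ and $\Gamma=1$. Suppose that $\sup_jb_j/\sigma_j\to0$, and let $c>c_q$. Then*
$$\limsup_{N\to\infty}\mathbb EF_N\le\Psi_q(c).$$
*Under (H4) we also have $F_N\le\Psi_q(c)+o_P(1)$. For the processes of Theorem 3, with $b_j=0$, the upper limit equals $\Psi_q(c)$. In case (i) of that theorem, $F_N\to\Psi_q(c)$ in probability along a subsequence.*

**Remark 1.** We have $\Psi_1(1.96)\approx0.47$, and $\Psi_1(c)=0.05$ at $c\approx3.035$. For $q=2$ the corresponding values are $0.15$ and $2.448$. With indicator weights and $k$ local observations, the choice $q=2$ multiplies the standard error by $\sqrt k\,k/\sum_{i\le k}\sqrt{2i-1}\to3/\sqrt8$. Its universal 95% half-width is thus about $2.60\,\sigma/\sqrt k$, a third more than for independent data. The function $\Psi_1$ also occurs, in another role, as the least Bayes factor over normal priors [8].

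**Remark 2.** The results concern averages over dates, with weights fixed during the period. We make no claim for the full-sample estimator at an individual date, or for a kernel recentered at $X_{n+1}$. For stationary data there is, however, a single-date reading. By a time shift, $\nu_N$ in Example 2 is the law of the normalized error at date $N$ when one uses the last $n$ observations, with $n$ drawn independently and uniformly from $\{0,\dots,N-1\}$.

## 3. Proofs

We drop the index $j$ in statements about a single weight. The letter $C$ denotes constants that do not depend on $N$ or $j$. Let $(e_l)$ be an orthonormal basis with $\Gamma e_l=\lambda_le_l$, and let $\Pi_k$ be the projection on the first $k$ coordinates.

The variables $\Delta_i,V_i,a_i$ are $\mathcal G_{i-1}$-measurable. Since $\Delta_i\le1$, for $R>0$ and integers $k\ge0$ we have
$$\sum_{n<N}\Delta_{n+1}^2\mathbf 1\{V_n<R\}\le(R+1)\mathbf 1\{V_N>0\},\qquad\sum_{n<N}\Delta_{n+1}^2\mathbf 1\{2^k\le V_n<2^{k+1}\}\le2^{k+1}.\tag{3.1}$$

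Theorem 1 follows from a moment bound, a drift inequality and the integration of that inequality.

**Lemma 1.** *Assume (H1). Let $Q$ be an orthogonal projection and $2<s\le p$. Suppose that $\mathbb E(\|Q\xi_i\|^s\mid\mathcal G_{i-1})\le B$ on $\{\Delta_i>0\}$. Then*
$$\mathbb E\sum_{n<N}\Delta_{n+1}^2\|QZ_n\|^s\mathbf 1\{V_n\ge1\}\le C_sB\,\mathbb EV_N.$$

**Proof of Lemma 1.** Rosenthal's inequality for Hilbert-valued martingale differences [18] states that
$$\mathbb E\max_n\Big\|\sum_{i\le n}d_i\Big\|^s\le C_s\Big\{\mathbb E\Big(\sum_i\mathbb E(\|d_i\|^2\mid\mathcal G_{i-1})\Big)^{s/2}+\sum_i\mathbb E\|d_i\|^s\Big\}.$$
Take $d_i=a_i\mathbf 1\{V_i\le2^{k+1}\}Q\xi_i$ for $i\le N$. The squares of the coefficients sum to at most $(V_N\wedge2^{k+1})^q$, so the right side is at most $C_sB\,\mathbb E(V_N\wedge2^{k+1})^{qs/2}$. By (3.1), the dates with $2^k\le V_n<2^{k+1}$ contribute at most
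$$C_sB\,2^k\,\mathbb E\min(2^{-k}V_N,2)^{qs/2}.$$
As $qs/2>1$, the sum over $k\ge0$ is at most $C_sB\,\mathbb EV_N$. $\square$

For a function $f$ of the first $k$ coordinates, set $\mathcal Lf(z)=\frac12\sum_{l\le k}(\lambda_l\partial_l^2f-z_l\partial_lf)(z)$.

**Lemma 2.** *Assume (H1)–(H3), and let $0\le f\in C_c^\infty(\mathbb R^k)$. Then $\liminf\int(f+q\mathcal Lf)\,d\nu_N\ge0$. Under (H4) we also have $\int(f+q\mathcal Lf)\,d\hat\nu_N\ge-o_P(1)$.*

**Proof of Lemma 2.** Fix $R\ge4$ and consider a date with $V_{n-1}\ge R$ and $\Delta_n>0$. Put $\theta=\Delta_n^2/V_n\le1/R$ and $b=1-(1-\theta)^q$. Then $b\le1/2$, $|b-q\theta|\le\theta^2$, and
$$Z_n=\sqrt{1-b}\,Z_{n-1}+\sqrt b\,\xi_n.$$
Expand $f$ to second order at $\sqrt{1-b}\,Z_{n-1}$. The remainder is at most $Cb^{p/2}\|\xi_n\|^p$. Since $f$ has compact support in $\mathbb R^k$, we have, uniformly in $z$,
$$f(\sqrt{1-b}\,z)=f(z)-\tfrac b2\langle z,\nabla f(z)\rangle+O(b^2),\qquad\nabla^2f(\sqrt{1-b}\,z)=\nabla^2f(z)+O(b).$$
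Hypotheses (H1) and (H2) therefore give
$$\mathbb E(f(Z_n)\mid\mathcal G_{n-1})=(f+b\mathcal Lf)(Z_{n-1})+O(b\eta_N+b^{p/2}).$$
Hence
$$\mathbb E\big(V_nf(Z_n)-V_{n-1}f(Z_{n-1})\mid\mathcal G_{n-1}\big)=\Delta_n^2\big\{(f+q\mathcal Lf)(Z_{n-1})+O(\eta_N+R^{1-p/2})\big\}.\tag{3.2}$$
This also holds when $\Delta_n=0$.

The increments of $V_nf(Z_n)$ over the dates with $V_{n-1}\ge R$ telescope. Because $f\ge0$, their sum is at least $-(R+1)\|f\|_\infty\mathbf 1\{V_N>0\}$. The other dates are controlled by (3.1). Summing over $j$, we obtain
$$v_N\int(f+q\mathcal Lf)\,d\hat\nu_N\ge-CR\sum_j\mathbf 1\{V_{Nj}>0\}-C(\eta_N+R^{1-p/2})\sum_jV_{Nj}-\sum_{n\le N}D_n,\tag{3.3}$$
where the variables
$$D_n=\sum_j\mathbf 1\{V_{n-1,j}\ge R\}\,V_{nj}\big\{f(Z_{nj})-\mathbb E(f(Z_{nj})\mid\mathcal G_{n-1})\big\}$$
are martingale differences. Take expectations, divide by $v_N$, and let $N\to\infty$ and then $R\to\infty$. This proves the first assertion.

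Under (H4), only the cell of $X_n$ contributes to $D_n$. Since $f$ is Lipschitz, $\mathbb E(D_n^2\mid\mathcal G_{n-1})\le CV_n^2b\le C\max_jV_{Nj}$. Thus $\mathbb E(\sum_nD_n)^2\le CN\,\mathbb E\max_jV_{Nj}=o(N^2)$. As $\sum_jV_{Nj}=v_N=N$, the second assertion follows from (3.3) and (H3). $\square$

Write $P_uf(z)=\mathbb Ef(\sqrt u\,z+\sqrt{1-u}\,\zeta)$. Then $(P_{e^{-t}})_{t\ge0}$ is the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L$.

**Lemma 3.** *Let $\nu$ be a probability measure with finite second moment. If $\int(f+q\mathcal Lf)\,d\nu\ge0$ for all $k$ and all $0\le f\in C_c^\infty(\mathbb R^k)$, then $\nu\in\mathcal M_q$.*

**Proof of Lemma 3.** By a cutoff and dominated convergence, the hypothesis extends to smooth $f\ge0$ that are bounded together with their first two derivatives. It thus applies to $f_t=P_{e^{-t}}f$, and
$$\frac d{dt}\Big(e^{t/q}\int f_t\,d\nu\Big)=\frac{e^{t/q}}q\int(f_t+q\mathcal Lf_t)\,d\nu\ge0.$$
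So $u^{1/q}\int f\,d\nu\le\int P_uf\,d\nu$. This gives (2.3) for cylinder sets, and the monotone class theorem extends it to all Borel sets. $\square$

**Proof of Theorem 1.** (i) Let $\nu_N'$ be the part of $\nu_N$ coming from dates with $V_{nj}\ge1$. By (3.1), the remainder has mass at most $2m_N/v_N\to0$. Lemma 1 gives $\int\|z\|^p\,d\nu_N'\le C$.

Now take $2<s<p$ and $Q=I-\Pi_k$. By (H1), (H2) and Hölder's inequality, Lemma 1 applies with
$$B=C\Big(\sum_{l>k}\lambda_l+\eta_N\Big)^{(p-s)/(p-2)}.$$
Hence $\lim_k\limsup_N\int\|z-\Pi_kz\|^s\,d\nu_N'=0$. It follows that $(\nu_N)$ is tight and that its limit points have a finite $p$th moment. They belong to $\mathcal M_q$ by Lemmas 2 and 3.

(ii) The random probability measures $\hat\nu_N$ are tight in distribution, because their means are tight. Let $\hat\nu$ be a subsequential limit in distribution. Its mean is a limit point of $(\nu_N)$, so $\hat\nu$ has a finite second moment almost surely. By Lemma 2, for each test function $f\ge0$ we have $\int(f+q\mathcal Lf)\,d\hat\nu\ge0$ almost surely. The test functions supported in a given ball of $\mathbb R^k$ form a separable set for the $C^2$ norm, so the inequality holds for all $f$ simultaneously. Lemma 3 gives $\hat\nu\in\mathcal M_q$ almost surely. The claim follows by continuity of $d_{BL}(\cdot,\mathcal M_q)$. $\square$

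We turn to Theorem 2. Below, $\chi$ and $\chi'$ are independent standard normal variables.

**Lemma 4.** *Let $T:\mathbb R\to[0,\infty)$ be bounded and continuous, with $T(c_q)\le1$ and $T(c)=o(c^{-2})$ as $c\to\infty$. Suppose that*
$$u^{1/q}T(c)\le\mathbb E\,T\Big(\frac{c-\sqrt{1-u}\,\chi}{\sqrt u}\Big),\qquad c>c_q,\ 0<u<1.\tag{3.4}$$
*Then $T\le\Psi_q$ on $[c_q,\infty)$.*

**Proof of Lemma 4.** Write $\Psi=\Psi_q$ and $Dg=g''+cg'+(2/q)g$. Direct calculation gives $D\Psi=0$ and $\Psi(c_q)=1$. Define $\psi=\Psi J$, where
$$J(c)=1+\int_{c_q}^c(1+e^{-y})\,e^{-y^2/2}\,\Psi(y)^{-2}\,dy.$$
Then
$$D\psi=\frac{(\Psi^2e^{c^2/2}J')'}{\Psi e^{c^2/2}}=-\frac{e^{-c}}{\Psi e^{c^2/2}}<0.$$
Restricting the integral to $[c-1/c,c]$ shows that $\liminf_{c\to\infty}c^2\psi(c)>0$.

The ratio $(T-\Psi)/\psi$ is thus nonpositive at $c_q$ and tends to zero at infinity. If the lemma fails, this ratio has a maximum $m>0$ at some $c^*>c_q$. The function $g=\Psi+m\psi$ then dominates $T$ on $[c_q,\infty)$, with equality at $c^*$.

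Apply (3.4) at $c^*$ with $u=1-\delta$. The argument of $T$ leaves any fixed neighborhood of $c^*$ with probability $o(\delta)$. Taylor's formula therefore gives
$$(1-\delta/q)\,g(c^*)\le g(c^*)+\tfrac\delta2\big(g''(c^*)+c^*g'(c^*)\big)+o(\delta).$$
Hence $Dg(c^*)\ge0$, whereas $Dg=mD\psi<0$. This is a contradiction. $\square$

We use Borell's inequality [3]; see also [17]. Let $\zeta,\zeta'$ be independent with the standard Gaussian law $\gamma_k$ on $\mathbb R^k$. If $\gamma_k(A)=\bar\Phi(c)$ and $\gamma_k(B)=\bar\Phi(b)$, then
$$\mathbb P\big(\zeta\in B,\ \sqrt u\,\zeta+\sqrt{1-u}\,\zeta'\in A\big)\le\mathbb P\big(\chi>b,\ \sqrt u\,\chi+\sqrt{1-u}\,\chi'>c\big).\tag{3.5}$$
By approximation with cylinder sets, (3.5) also holds for $\gamma$ on $H$.

**Proof of Theorem 2.** (i) Suppose first that $H=\mathbb R^k$ and $\gamma=\gamma_k$. Taking $u=1/2$ in (2.3) shows that $\nu$ has a bounded Lebesgue density. So $\rho=d\nu/d\gamma_k$ satisfies $\rho(z)\le C_ke^{\|z\|^2/2}$.

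Let $\rho^*$ be a nondecreasing function on $\mathbb R$ such that $\rho^*(\chi)$ has the law of $\rho(\zeta)$. By the Neyman–Pearson lemma,
$$T(c):=\mathbb E\big[\rho^*(\chi)\mathbf 1\{\chi>c\}\big]=\max\{\nu(A):\gamma_k(A)\le\bar\Phi(c)\},$$
and the maximum is attained by a set $A_c$ of Gaussian measure $\bar\Phi(c)$. The function $T$ is continuous and at most $1$. The finite second moment gives
$$T(c)\le\nu(\|z\|>c/2)+C_ke^{c^2/8}\bar\Phi(c)=o(c^{-2}).$$
Apply (2.3) to $A_c$, and then (3.5) to each level set of $\rho$:
$$\begin{aligned}u^{1/q}T(c)&\le\int_0^\infty\mathbb P\big(\rho(\zeta)>t,\ \sqrt u\,\zeta+\sqrt{1-u}\,\zeta'\in A_c\big)\,dt\\&\le\int_0^\infty\mathbb P\big(\rho^*(\chi)>t,\ \sqrt u\,\chi+\sqrt{1-u}\,\chi'>c\big)\,dt=\mathbb E\,T\Big(\frac{c-\sqrt{1-u}\,\chi'}{\sqrt u}\Big).\end{aligned}$$
Lemma 4 yields $T\le\Psi_q$, a bound that does not involve $k$.

In general, the map $z\mapsto(z_l/\sqrt{\lambda_l})_{l\le k}$ sends $\gamma$ to $\gamma_k$ and preserves (2.3). So (i) holds for cylinder sets. For a Borel set $A$, choose cylinders $A_l$ with $(\nu+\gamma)(A\triangle A_l)\to0$. If $c_q<c'<c$, then eventually $\gamma(A_l)\le\bar\Phi(c')$, whence $\nu(A)\le\Psi_q(c')$. Now let $c'\uparrow c$. The case $c=c_q$ is trivial.

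(ii) Put $T(c)=\nu((c,\infty))+\nu((-\infty,-c))$. By (2.3), each summand satisfies (3.4). The function $T$ is continuous, satisfies $T(c_q)\le1$, and is $o(c^{-2})$. Lemma 4 applies.

(iii) Let $g=-\Psi_q'$, which is a probability density on $[c_q,\infty)$. It satisfies $g(c_q)=0$ and $g'(c_q)>0$. Differentiating $D\Psi_q=0$ gives $g''+cg'+(1+2/q)g=0$. For $0\le f\in C_c^\infty(\mathbb R)$, integration by parts then yields
$$\int_{c_q}^\infty\Big(f+\frac q2(f''-cf')\Big)g\,dc=\frac q2f(c_q)g'(c_q)\ge0.$$
By Lemma 3, the law with density $g$ satisfies (2.3) on $\mathbb R$.

Under $\nu^*$, let $z_1/\sqrt{\lambda_1}$ have density $g$, and let the other coordinates be independent of it and distributed as under $\gamma$. Taking a product with a Gaussian factor preserves (2.3), so $\nu^*\in\mathcal M_q$. Finally, $\nu^*(z_1\ge c\sqrt{\lambda_1})=\Psi_q(c)$. $\square$

For Theorem 3, we first realize each element of $\mathcal M_q$ by optional stopping. For independent $\xi_i\sim\gamma$, let $Z_k$ be the statistic (2.1) with all $\Delta_i=1$. Stopping times may use an auxiliary independent uniform variable at each step. Set
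$$\pi_\tau(A)=\frac1{\mathbb E\tau}\,\mathbb E\sum_{k=0}^{\tau-1}\mathbf 1\{Z_k\in A\}.$$

**Lemma 5.** *For $\nu\in\mathcal M_q$, $\delta>0$ and $k^*\ge1$, there is a bounded stopping time $\tau\ge k^*$ with $d_{BL}(\pi_\tau,\nu)<\delta$.*

**Proof of Lemma 5.** Theorem 2 implies $\nu(A)\le C\gamma(A)^{3/4}$ for all Borel $A$. Hence $\nu$ has a density $\rho$ with respect to $\gamma$, and $\gamma(\rho>t)\le Ct^{-4}$. In particular, $\rho\in L^2(\gamma)$.

Fix an integer $b\ge1$, and put $s=b/(b+1)$, $u=s^q$ and $P=P_u$. The operator $P=P_{\sqrt u}^2$ is self-adjoint and nonnegative on $L^2(\gamma)$. Write $\zeta_u=\sqrt u\,\zeta+\sqrt{1-u}\,\zeta'$, with $\zeta,\zeta'$ independent of law $\gamma$. Applying (3.5) to the complement of $A$ shows that
$$\mathbb P(\zeta\in B,\ \zeta_u\in A)>0\quad\text{whenever }\gamma(A)\gamma(B)>0.\tag{3.6}$$
Thus $P\rho>0$ almost everywhere. By (2.3), the function $\kappa=s\rho/P\rho$ takes values in $[0,1]$. Define
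$$\rho_0=\kappa,\qquad\rho_{l+1}=s^{-1}\kappa P\rho_l.$$

We claim that $\rho_l$ converges in $L^2(\gamma)$ to a positive multiple of $\rho$. On $L^2(\{\rho>0\},\gamma)$, consider the nonnegative self-adjoint operator $S=s^{-1}\sqrt\kappa\,P\sqrt\kappa$. Then $\rho_l=\sqrt\kappa\,S^l\sqrt\kappa$. The function $\varphi=\rho/\sqrt\kappa=(\rho P\rho/s)^{1/2}$ is square integrable, and $S\varphi=\varphi$. For $f=g\varphi$ in this space,
$$\langle f,f\rangle-\langle f,Sf\rangle=\frac1{2s}\,\mathbb E\big[\rho(\zeta)\rho(\zeta_u)\,(g(\zeta)-g(\zeta_u))^2\big].$$
Hence $0\le S\le I$, and by (3.6) the only fixed vectors of $S$ are the multiples of $\varphi$. Since $\langle\sqrt\kappa,\varphi\rangle=1$, the spectral theorem gives $S^l\sqrt\kappa\to\varphi/\|\varphi\|^2$. So $\rho_l\to\rho/\|\varphi\|^2$, as claimed.

Now take $J\ge1$ and a multiple $k_0\ge k^*$ of $b^J$. The numbers $k_l=k_0s^{-l}$, $l\le J$, are integers. At each time $k_l$ with $l<J$, continue with probability $\kappa(Z_{k_l})$ and stop otherwise. Stop at $k_J$ in any case. This defines $\tau$.

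The sequence $(Z_{k_l})$ is a Markov chain with initial law $\gamma$ and kernel $P$. Therefore
$$\mathbb P(Z_{k_l}\in A,\ \tau>k_l)=s^l\int_A\rho_l\,d\gamma,\qquad l<J.$$
The block $k_l\le k<k_{l+1}$ has $k_0s^{-l}/b$ elements, and on it $\{\tau>k\}=\{\tau>k_l\}$. Replace $Z_k$ by $Z_{k_l}$ in each block. The blocks then contribute the measure $(k_0/b)\sum_{l<J}\rho_l\,d\gamma$ to $(\mathbb E\tau)\pi_\tau$, while the indices $k<k_0$ contribute mass $k_0$. After normalization, the total converges to $\nu$ in variation as $J\to\infty$.

Within a block, $Z_k=\sqrt{u'}Z_{k_l}+\sqrt{1-u'}\,\zeta$, where $u'\in[u,1]$ and $\zeta\sim\gamma$ is independent of the history up to $k_l$. As $J\to\infty$, the replacement thus changes $\pi_\tau$, in the distance $d_{BL}$, by at most
$$(1-\sqrt u)\int\|z\|\,d\nu+\sqrt{1-u}\;\mathbb E\|\zeta\|+o(1).$$
It suffices to choose $b$ large, and then $J$ large. $\square$

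**Proof of Theorem 3.** Choose $\nu^{(l)}\in\mathcal M_q$, $l\ge1$, so that every element of $\mathcal M_q$ is a limit point of this sequence. We construct one process with $d_{BL}(\nu_{N_l},\nu^{(l)})\to0$ along some horizons $N_l$. The opposite inclusion follows from Theorem 1.

*Parameters.* Set $M_0=1$. Given $M_{l-1}$, Lemma 5 provides $\tau_l$ and an integer $T_l$ with
$$2l^2M_{l-1}\le\tau_l\le T_l,\qquad d_{BL}(\pi_{\tau_l},\nu^{(l)})<1/l.$$
Let $\tau_l'$ be the minimum of $\tau_l$ and the time of the first head in independent coin tosses with head probability $\theta_l>0$. Take $\theta_l$ so small that $\mathbb E\tau_l'\ge l^2M_{l-1}$ and $d_{BL}(\pi_{\tau_l'},\nu^{(l)})<2/l$. Put $M_l=M_{l-1}T_l$ and $N_l=lM_l$.

*Construction.* Attach to each date $i\in\mathbb Z$ an error $\varepsilon_i\sim\gamma$. For each level $l$, also attach a uniform variable, a coin with head probability $\theta_l$, and a label uniform on $\{0,\dots,T_l-1\}$. All these variables are independent.

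We define letters $\ell_i^1,\ell_i^2,\dots$ by induction. The word $(\ell_i^1,\dots,\ell_i^l)$ will be uniform on its $M_l$ values. It will be a fixed function of the errors and of the variables of levels at most $l$ at the dates $i-1,i-2,\dots$.

Suppose the words of length $l-1$ are defined, and call the set of dates carrying a given word a *stream*. By ergodicity, each stream contains infinitely many level-$l$ heads in both directions. Starting after each head, cut the stream into consecutive *runs*. A run ends when the rule $\tau_l'$, applied to the run's own errors and level-$l$ uniform variables and coins, says to stop. In particular, every head ends a run. For all dates $i$ in a run, let $\ell_i^l$ be the level-$l$ label at the last date of the preceding run of that stream.

This letter depends only on earlier dates. Given the errors, the shorter words and the runs, the letters of different runs are independent and uniform. This completes the induction. The sequence of letters and errors is a factor of an i.i.d. sequence, so it is stationary and ergodic.

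*Proof of (i).* Set $X_i=\sum_l\ell_i^l/M_l$ and $Y_i=\varepsilon_i$. Then $X_i$ is uniform on $[0,1]$, and $\varepsilon_i$ is independent of $\mathcal G_{i-1}$. For $N_l\le N<N_{l+1}$, use $M(N)=M_l$ equal intervals. Up to null sets, these cells correspond to the words of length $l$.

Fix $l$, and let $Z_i^\circ$ be the statistic $Z_k$ computed from the $k$ errors that precede date $i$ in its run. Membership in a stream is predictable. Hence the errors and level-$l$ variables at the successive positive dates of a stream are i.i.d., and so are the runs that follow the first head among those dates. Comparing the law of large numbers for runs with the ergodic theorem shows that $Z_i^\circ$ has law $\pi_{\tau_l'}$, and that a given date starts a run with probability $1/\mathbb E\tau_l'$.

Take $N=N_l$. The statistic $Z_{nj}$ in the cell of $X_{n+1}$ equals $Z_{n+1}^\circ$, except possibly in two cases.

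1. The current run began before date $1$. This affects at most $M_{l-1}T_l=N/l$ dates.
2. An earlier run of the same stream meets $[1,N]$ and has the same letter. The expected number of runs meeting $[1,N]$ is at most $M_{l-1}+N/\mathbb E\tau_l'$. So this case has probability at most $(M_{l-1}+N/\mathbb E\tau_l')/T_l\le2/l$.

Thus $|\nu_{N_l}(A)-\pi_{\tau_l'}(A)|\le3/l$ for all $A$, which proves (i).

*Proof of (ii).* Adding constants modulo $T_l$ to the letters of each level preserves the joint law of letters and errors. All cells therefore contribute equally to $\nu_{N_l}$. Consequently, the single weight $\mathbf 1\{\ell_i^1=\dots=\ell_i^l=0\}$ gives the same measure as in (i).

With $N_l$ fixed, the coefficients in (2.1) depend continuously on the nonzero weights. So there is $\delta_l\in(0,1/2)$ such that replacing the weights equal to $1$ by any values in $[1-\delta_l,1]$ changes $\nu_{N_l}$ by at most $1/l$ in $d_{BL}$.

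Now set $X_i=\sum_ld_l\ell_i^l$, and let $h_N=d_l/2$ for $N_l\le N<N_{l+1}$. Choose $d_l\downarrow0$ so fast that
$$K\ge1-\delta_l\quad\text{on }\Big[0,\ 2d_l^{-1}\sum_{l'>l}T_{l'}d_{l'}\Big].$$
Then $K(X_i/h_N)\in[1-\delta_l,1]$ if the first $l$ letters vanish. Otherwise $X_i\ge d_l$, and the weight is zero. Moreover, $N\,\mathbb EK^2(X_1/h_N)\ge N/(4M_l)\ge l/4$. This proves (ii). $\square$

**Proof of Corollary 1.** The first bound follows from Theorems 1(i) and 2(i) and the portmanteau theorem. For the second, we may suppose that $c>c_q$ and $A\ne\emptyset$. Fix $c'\in(c_q,c)$ and choose $\delta>0$ so that the $\delta$-neighborhood of $A$ has $\gamma$-measure at most $\bar\Phi(c')$. Applying Theorems 1(ii) and 2(i) to the function $(1-\operatorname{dist}(z,A)/\delta)_+$ gives $\hat\nu_N(A)\le\Psi_q(c')+o_P(1)$. Now let $c'\uparrow c$. Equality is obtained along a subsequence for which $\nu_N\to\nu^*$. $\square$

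The last lemma treats the estimated variance. Let $\mathbb P_N$ be the probability measure on triples $(\omega,n,j)$, $0\le n<N$, given by $v_N^{-1}\Delta_{n+1,j}^2\,d\mathbb P$. Under $\mathbb P_N$, the variable $Z_{nj}$ has law $\nu_N$.

**Lemma 6.** *Under the hypotheses of Corollary 2,*
$$\hat\sigma_{nj}^2:=\sigma_j^{-2}V_{nj}^{-q}\sum_{i\le n}a_{ij}^2(Y_i-\hat r_{nj})^2\longrightarrow1\quad\text{in }\mathbb P_N\text{-probability}.$$

**Proof of Lemma 6.** Under $\mathbb P_N$, we have $V_n\to\infty$ in probability by (3.1) and (H3), and $Z_n$ is tight by Theorem 1. Since $a_i^2\le qV_i^{q-1}\Delta_i^2$, we have $\sum_{i\le n}a_i\ge V_n^{(q+1)/2}/\sqrt q$. The triangle inequality for the weights $a_i^2/V_n^q$, which sum to one, gives
$$\Big|\hat\sigma_n-\Big(V_n^{-q}\sum_{i\le n}a_i^2\xi_i^2\Big)^{1/2}\Big|\le\frac{b_j+|\hat r_n-\bar r_n|}{\sigma_j}\le\frac{b_j}{\sigma_j}+|Z_n|\sqrt{q/V_n}.$$
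The right side tends to zero in $\mathbb P_N$-probability. By (H2), it remains to show that $A_n/V_n^q\to0$, where
$$A_n=\sum_{i\le n}a_i^2\big\{\xi_i^2-\mathbb E(\xi_i^2\mid\mathcal G_{i-1})\big\}.$$

Let $s=p/2\in(1,2)$. For real martingale differences, the inequalities of Doob and of von Bahr and Esseen [21] give $\mathbb E\max_n|\sum_{i\le n}d_i|^s\le C_s\sum_i\mathbb E|d_i|^s$. Thus
$$\mathbb E\max_{n\le N:\,V_n\le2^{k+1}}|A_n|^s\le C\,2^{k(q-1)s}\,\mathbb EV_N.$$
Use (3.1) and Markov's inequality, and sum over $j$. For $\delta>0$ we obtain
$$\mathbb P_N\big(V_n\ge2^{k_0},\ |A_n|>\delta V_n^q\big)\le C\delta^{-s}\sum_{k\ge k_0}2^{-k(s-1)}.$$
Let $N\to\infty$ and then $k_0\to\infty$. $\square$

**Proof of Corollary 2.** If $\Delta_{n+1,j}>0$ and $V_{nj}>0$, then $|\bar r_{nj}-r(X_{n+1})|\le b_j$. A failure therefore implies $|Z_{nj}|>c\,\hat\sigma_{nj}$. For $c_q<c'<c$, Lemma 6 gives
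$$F_N\le\hat\nu_N(|z|\ge c')+R_N,\qquad R_N\ge0,\quad\mathbb ER_N\to0.$$
Both upper bounds follow from Theorems 1 and 2(ii), by the portmanteau theorem and Lipschitz approximation as in Corollary 1, on letting $c'\uparrow c$.

For the processes of Theorem 3, we have $r=0$ and $b_j=0$. When $V_{nj}>0$, a failure is then equivalent to $|Z_{nj}|>c\,\hat\sigma_{nj}$. Along a subsequence with $\nu_N\to\nu^*$, Lemma 6 gives $\mathbb EF_N\to\Psi_q(c)$. In case (i) we also have $0\le F_N\le1$ and $F_N\le\Psi_q(c)+o_P(1)$. Together these force $F_N\to\Psi_q(c)$ in probability along that subsequence. $\square$
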